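# Hedges and the Sample Complexity of Interventional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator that follows a known causal graph can learn the joint law at a cost set by the largest dimension of a node and its parents. A particular causal query may be far cheaper or, under hidden confounding, impossible. We attach an effective dimension $d^\star$ to every query on every known directed acyclic graph, with or without hidden root variables. It is computed by treating two mechanisms as confounded when they share too many coordinates, and then applying the hedge criterion of causal identification.

Suppose that each observed variable is binary or lies in a cube, and that the mechanisms are bounded away from zero and infinity and are Hölder smooth at length scale $1/K$. Measure error in total variation, averaged over intervention values. One fitted generator then answers every identifiable query to fixed accuracy from $O(K^{d^\star})$ observations. At small fixed accuracy, this order is necessary if an arbitrarily small fixed fraction of the rows may be corrupted. With uncorrupted data, order $K^{d^\star/2}$ is necessary, and neither exponent can be improved in general. The dependence on accuracy is polynomial but not sharp, and the fitting procedure is not claimed to be computationally efficient.

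## 1 Introduction

Generative models that respect a directed acyclic graph (DAG) simulate interventions by fixing some nodes and sampling the others in causal order. Chen, Shen and Pan [1] analyse diffusion models of this kind. For $\beta$-Hölder mechanisms with Gaussian tails, they recover observational and interventional laws at the rate $n^{-\beta/(2\beta+q)}$, up to logarithms and a distribution shift factor. Here $q$ is the largest dimension of a node together with its parents. The same $q$ appears for every query, even an interventional mean. This raises the question of which dimension actually governs a given query.

With unlimited data, learnability is fully understood. An interventional distribution is identifiable exactly when the graph contains no *hedge* [2–4]. Finite-sample theory has mostly started from a particular identifying formula. Examples are minimax rates for covariate adjustment [5, 6], adjustment for covariates with many categories [7, 8], debiased estimation of identified effects [9], and learning with bounded in-degree and small confounded components [10]. Robins and Ritov [11] showed that an observed confounder of very high dimension can be as harmful as a hidden one. These results, of which [6, 7, 11] are closest to ours, do not give matching upper and lower bounds for an arbitrary query on an arbitrary graph.

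We show that identification theory also answers the finite-sample question, once it is applied to a different graph. Join two nodes by a bidirected edge when their mechanisms share a hidden variable or more than $\alpha$ observed coordinates. A sample of size $K^\alpha$ can resolve the smaller overlaps, whereas the larger ones act as hidden confounders. Under the positivity and smoothness conditions of Section 2, we make three contributions.

(a) **A graphical dimension.** We define $d^\star$ for every query. It is computable in polynomial time and is infinite exactly for non-identifiable queries. It can be smaller, by an arbitrary factor, than both $q$ and the dimension of every adjustment set.

(b) **One generator for all queries.** A single minimum-distance fit attains any fixed accuracy with $O(K^{d^\star})$ observations. It tolerates corrupted rows and yields an edge test that needs no sample splitting.

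(c) **Lower bounds for every query.** Under any sufficiently small fixed positive level of corruption, the sample complexity is exactly of order $K^{d^\star}$. Without corruption, its exponent lies between $d^\star/2$ and $d^\star$, and examples show that this interval cannot be narrowed.

Section 2 defines the model and the effective dimension. Section 3 constructs the generator, and Section 4 states its guarantees and the lower bounds. Section 5 works through examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Causal models and the effective dimension

### 2.1 Model and risk

Let $\mathcal G$ be a known DAG on $\mathcal V=\{1,\dots,p\}$. Node $j$ takes values in $[0,1]^{d_j}$ if $d_j\ge1$, and in $\{-1,1\}$ if $d_j=0$. Write
$$F_j=\{j\}\cup\mathrm{pa}(j),\qquad d(B)=\sum_{j\in B}d_j,\qquad q=\max_j d(F_j).$$
There may also be finitely many hidden roots, independent and uniform on $[0,1]$. The set $H_j$ of hidden parents of node $j$ is known. All integrals, inner products and densities refer to uniform probability measures, and $\|\cdot\|$ is the $L^2$ norm.

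A *model* is a collection of measurable mechanisms $p_j(x_{F_j},u_{H_j})$ with $\int p_j\,dx_j=1$.

**Assumption 1.** Fix $\beta>0$, $\Lambda\ge2$ and $K\ge1$. Each mechanism satisfies $\Lambda^{-1}\le p_j\le\Lambda$. For each value of its hidden and binary arguments, the rescaled function $y\mapsto p_j(y/K)$ has $\beta$-Hölder norm at most $\Lambda$ on $[0,K]^{d(F_j)}$.

The Hölder norm is the maximum of the sup norms of the derivatives of order below $\beta$ and of the $(\beta+1-\lceil\beta\rceil)$-Hölder seminorms of those of order $\lceil\beta\rceil-1$. The case $K=1$ is an ordinary Hölder ball. For larger $K$, each coordinate has about $K$ distinguishable levels, so a function of $m$ coordinates has about $K^m$ degrees of freedom. The exponent of $K$ in a sample size therefore measures dimension. Constants $c,C>0$ depend only on the graph, the node dimensions, $\beta$ and $\Lambda$.

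For $W\subseteq\mathcal V$, define
$$Q_W(x)=\int\prod_{j\in W}p_j(x_{F_j},u_{H_j})\,du .$$
The observed density is $Q_{\mathcal V}$. A *query* is a pair of disjoint node sets $(\mathcal S,\mathcal Y)$ with $\mathcal Y\neq\emptyset$. Let $\mathcal D$ consist of $\mathcal Y$ and all nodes with a directed path to $\mathcal Y$ that avoids $\mathcal S$. The density of $X_{\mathcal Y}$ under $\mathrm{do}(X_{\mathcal S}=x_{\mathcal S})$ is
$$\psi(x_{\mathcal Y}\mid x_{\mathcal S})=\int Q_{\mathcal D}\,dx_{\mathcal D\setminus\mathcal Y}.$$
We use the loss
$$\ell(\widehat\psi,\psi)=\int \mathrm{TV}\{\widehat\psi(\cdot\mid x_{\mathcal S}),\psi(\cdot\mid x_{\mathcal S})\}\,dx_{\mathcal S}.$$
For binary treatments, this is equivalent up to a constant to the worst error over intervention values.

The data are $n$ independent draws from $Q_{\mathcal V}$. An adversary may inspect them and replace at most $\kappa n$ rows, where $\kappa\in[0,1]$. Ordinary sampling is the case $\kappa=0$. Let $R_n(K,\kappa)$ be the minimax expected loss under Assumption 1, and let
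$$n^\star(K,\varepsilon,\kappa)=\min\{n:R_n(K,\kappa)\le\varepsilon\}.$$

### 2.2 Overlaps and hedges

The *overlap* of distinct nodes $i$ and $j$ is
$$o_{ij}=\begin{cases}\infty,&H_i\cap H_j\ne\emptyset,\\ d(F_i\cap F_j),&\text{otherwise.}\end{cases}$$
For an integer $\alpha\ge0$, call the pair *$\alpha$-heavy* if $o_{ij}>\alpha$. A node set is *$\alpha$-connected* if the heavy pairs within it form a connected graph.

**Definition 1.** An *$\alpha$-hedge* for $(\mathcal S,\mathcal Y)$ is a pair $(W_0,W)$ of nonempty $\alpha$-connected sets such that $W_0\subseteq W\cap\mathcal D$, $W\not\subseteq\mathcal D$, and every node of $W\setminus W_0$ has a child in $W$.

This is the usual obstruction to identification [2–4], in the mixed graph whose directed edges are those of $\mathcal G$ and whose bidirected edges are the heavy pairs.

**Definition 2.** The *effective dimension* of the query is $d^\star=\max(a,\omega)$, where
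$$a=\max_{j\in\mathcal D}d\bigl(F_j\cap(\mathcal S\cup\mathcal Y)\bigr),\qquad \omega=\min\{\alpha\ge0:\text{there is no }\alpha\text{-hedge}\},$$
with $\min\emptyset=\infty$.

The term $a$ is the cost of describing the answer, and $\omega$ is the cost of removing confounding. A finite $d^\star$ is at most $q$. One computes $\omega$ by running the identification algorithm at no more than $p^2$ thresholds.

Call two disjoint sets *$\alpha$-separated* if no heavy pair joins them. We use the identification algorithm of [2] in the following form.

**Lemma 1.** *If there is no $\alpha$-hedge, then $\mathcal D$ can be obtained from $\mathcal V$ by at most $2^p$ applications of these rules.*

- *(R1) From $W$, obtain $W\setminus\{j\}$ if $j\in W$ has no child in $W$.*
- *(R2) If $W_1$ and $W_2$ are $\alpha$-separated, then from any two of $W_1$, $W_2$ and $W_1\cup W_2$, obtain the third.*

## 3 Generator fitting and edge inference

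### 3.1 Discriminators

The rules of Lemma 1 correspond to integrating, multiplying and dividing the kernels $Q_W$. These kernels have too many arguments to be estimated. We instead compare models through discriminators assembled from functions of at most $\alpha$ coordinates.

For an integer $N\ge K$, define an operator $\Pi$ on functions on $[0,1]$ in two steps. First project in $L^2$ onto piecewise polynomials of degree below $\lceil\beta\rceil$ on $N$ equal intervals. Then average over each of $N^{\lceil\beta\rceil}$ equal intervals. Apply $\Pi$ in every continuous coordinate, and let $\mathbb S_B$ be its range on functions of $x_B$. This space has dimension at most $CN^{d(B)}$.

**Definition 3.** An *$\alpha$-program* is a finite sequence of functions of $x$ with values in $[-1,1]$, called *lines*. Each line has one of the following forms, where $\phi$ and $\phi'$ are earlier lines.

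1. An *input*: an element of $\mathbb S_B$ bounded by one, with $d(B)\le\alpha$. Constants are included.
2. $\phi\phi'$, $\max(\phi,\phi')$, or $\phi+\phi'$ clipped to $[-1,1]$.
3. $\int\phi\,dx_j$ for some node $j$.
4. A *slice* $x\mapsto\phi(x_B,x'_{\mathcal V\setminus B})$, for any set $B$ and any fixed point $x'$.

A line may depend on far more than $\alpha$ coordinates. Its statistical complexity is nevertheless controlled by its inputs.

### 3.2 The fitted generator

Put $C_p=6\cdot2^p$. For each $\alpha\in\{0,\dots,q\}$ with $K^\alpha\le n$, set
$$N_\alpha=\bigl\lceil K(n/K^\alpha)^{1/(\alpha+C_p\beta)}\bigr\rceil,\qquad \eta_\alpha=\min\bigl\{1,(N_\alpha^\alpha/n)^{1/6}+\kappa\bigr\}. \tag{1}$$
Let $L=20p^2$. Let $\mathcal T_\alpha$ consist of all lines of $\alpha$-programs with $N=N_\alpha$ and length at most $2^{p+2}(L+4)\eta_\alpha^{-2}$. Write $\mathbb P_n$ for the empirical measure of the possibly corrupted data.

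**Lemma 2.** *There is a constant $C_0$ such that, with probability at least $1-Ce^{-n^{2/3}}$,*
$$\sup_{\phi\in\mathcal T_\alpha}|\mathbb P_n\phi-\langle Q_{\mathcal V},\phi\rangle|\le C_0\eta_\alpha\quad\text{for all the levels }\alpha\text{ in (1)}. \tag{2}$$

A model satisfying Assumption 1 is *compatible* if its observed density satisfies (2) with $2C_0$ in place of $C_0$.

**Algorithm 1.**

1. Fix a sequence of models satisfying Assumption 1 whose observed densities are $L^1$-dense among those of all such models.
2. Select the first compatible model, or the first model if none is compatible.
3. To answer a query, draw the hidden roots, fix $X_{\mathcal S}=x_{\mathcal S}$, and draw the other nodes from the selected mechanisms in causal order.

This is a minimum-distance estimator in the sense of Yatracos [12]. The fit does not depend on the query.

To test an edge $i\to j$, take as null hypothesis that $p_j$ does not depend on $x_i$. Reject when no null model is compatible.

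## 4 Theoretical guarantees

We first bound the error of the generator, simultaneously over queries.

**Theorem 1.** *Suppose Assumption 1 holds. With probability at least $1-Ce^{-n^{2/3}}$, the true model and the selected model are compatible. On the same event, for every query with $d^\star<\infty$, the answer $\psi'$ of every compatible model satisfies*
$$\ell(\psi',\psi)\le C\left\{\Bigl(\frac{K^{d^\star}}{n}\Bigr)^{\beta/(d^\star+C_p\beta)}+\kappa^{2^{-p}}\right\}. \tag{3}$$
*In particular, $R_n(K,\kappa)$ obeys the same bound.*

Theorem 1 applies at sample sizes where the individual mechanisms cannot be learned. Its proof replaces every kernel $Q_W$ by a surrogate that discriminators cannot tell apart from it. The surrogates obey, approximately, the identities of a model in which heavy pairs are confounded and other pairs are not. The identification algorithm can then be run on the surrogates.

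The surrogates come from the energy-increment argument of weak regularity [13, 14], with discriminators allowed to use the current approximation, as in multicalibration [15]. Their factorisation uses the repeated Cauchy–Schwarz argument of hypergraph regularity [16, 17].

The next result shows that both parts of $d^\star$ are real obstructions.

**Theorem 2.** *For every graph and query, and all $n\ge1$, $K\ge1$ and $\kappa\in[0,1]$, the following hold.*

*(a) $R_n(K,\kappa)\ge c\,(1\wedge K^a/n)^{\beta/(2\beta+a)}$.*

*(b) If $0<\omega<\infty$ and $(W_0,W)$ is an $(\omega-1)$-hedge with $|W|=k$, then*
$$R_n(K,\kappa)\ge c\Bigl(1\wedge\frac{K^{\omega/2}}n\Bigr)^{2k\beta/(2k\beta+\omega)}+c\Bigl(1\wedge\frac{\kappa K^\omega}n\Bigr)^{k\beta/\omega}.$$

*(c) If $\omega=\infty$, two models have the same observed law and different answers, and $R_n(K,\kappa)\ge c$.*

The proof adapts the parity construction for hedges [3]. It hides the confounders in fine-scale functions of observed variables, an idea found in [11] and, for testing, in [18]. For $k=2$ and $K=1$, the first term in (b) is the rate $n^{-4\beta/(4\beta+\omega)}$ of [6]. For the second term, the adversary only erases rows that nearly coincide with another row on some overlap.

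Combining the two theorems gives the main conclusion.

**Corollary 1.** *For every query with $d^\star<\infty$, there is $\varepsilon_0>0$ such that the following hold for each fixed $\varepsilon\in(0,\varepsilon_0)$ as $K\to\infty$.*

*(a) For every sufficiently small fixed $\kappa>0$,*
$$n^\star(K,\varepsilon,\kappa)\asymp K^{d^\star}.$$

*(b) Without corruption, $K^{\max(a,\omega/2)}\lesssim n^\star(K,\varepsilon,0)\lesssim K^{d^\star}$.*

*The implied constants may depend on $\varepsilon$ and $\kappa$.*

For an ordinary Hölder ball ($K=1$, $\kappa=0$), the theorems show that the minimax exponent of $n$ is $\beta/(\beta+d^\star)$, up to factors depending only on the number of nodes.

The gap in Corollary 1(b) reflects real differences between queries.

**Proposition 1.** *(a) Suppose that $i\in\mathcal S$ is a parent of $j\in\mathcal D$ and $0<o_{ij}<\infty$. For every $\gamma>0$, there is $\varepsilon>0$ such that $n^\star(K,\varepsilon,0)\gtrsim K^{o_{ij}-\gamma}$.*

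*(b) For every $m\ge3$, there is a query with $d^\star=\omega=m$ and $n^\star(K,\varepsilon,0)\asymp K^{m/2}$ for all small fixed $\varepsilon$.*

Thus, if an edge from a treatment into $\mathcal D$ has overlap $d^\star$, the exponent for uncorrupted data tends to $d^\star$ as $\varepsilon\to0$.

Finally, we turn to the edge test.

**Corollary 2.** *Under Assumption 1, the test of $i\to j$ has type I error at most $Ce^{-n^{2/3}}$. Consider any query with $d^\star<\infty$ such that $i\in\mathcal S$ and $j$ is the only child of $i$ in $\mathcal D$. If the loss between $\psi$ and every kernel that does not depend on $x_i$ exceeds the right side of (3), the test has power at least $1-Ce^{-n^{2/3}}$.*

## 5 Examples

**The whole interventional law.** Suppose there are no hidden variables and $\mathcal Y=\mathcal V\setminus\mathcal S$. Then $a=\max_{j\notin\mathcal S}d(F_j)$. No node of $\mathcal D$ belongs to an $a$-heavy pair, so $d^\star=a$. This is the local dimension of [1], restricted to the nodes that are not intervened on.

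In the remaining examples, $A$ and $Y$ are binary and the query is $(\{A\},\{Y\})$, so $a=0$. Every hedge contains $A$ and one of its children.

**Adjustment.** Let $X\to A\to Y$ and $X\to Y$, where $X$ has dimension $m$. Then $d^\star=o_{AY}=m$, and Proposition 1(a) applies.

**Two routes to identification.** Replace $A\to Y$ by $A\to M\to Y$, where $M$ has dimension $m'$. A hedge exists exactly when both $\{A,Y\}$ and $\{M,Y\}$ are heavy. Hence $d^\star=\min(m,m')$, whereas $q=m+m'$.

**Hidden confounding.** Let $X\to X'\to A\to Y$, where $X$ and $X'$ have dimensions $m$ and $m'$. Add one hidden cause of $X$ and $A$, and another of $X$ and $Y$. A hedge must contain all four nodes, and either $\{X,X'\}$ or $\{X',A\}$ must be heavy. Hence $d^\star=\max(m,m')$. The usual identifying formula conditions on $m+m'$ coordinates.

**No small adjustment set.** Take $r\ge2$ edges $X_l\to X_l'$ between nodes of dimension $m$. Let every $X_l$ point to $A$ and to a binary node $Z$. Let $A$, $Z$ and every $X_l'$ point to $Y$. Then $q=rm$ and $o_{AZ}=rm$, and every adjustment set has dimension at least $rm$. However, $\{A,Z\}$ is the only $m$-heavy pair, while $(\{X_1',Y\},\{A,X_1',Y\})$ is an $(m-1)$-hedge. Hence $d^\star=m$.

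## 6 Discussion

The hedge criterion determines more than identifiability. Applied to overlaps, it gives the exact dimension of a query when a few rows may be corrupted, and the dimension within a factor of two when none are. The remaining factor comes from rare near-coincidences between rows, which help for some queries and hardly at all for others. We have not classified these queries.

The constant $C_p$ is large, and the exact minimax exponent of $n$ is not determined here. For $K=1$, the exponent in (3) exceeds $\beta/(2\beta+q)$ only when $q-d^\star>(C_p-2)\beta$. Our setting also differs from [1] in using compact supports and averaging over intervention values. Finally, Algorithm 1 is an exhaustive search, and we do not know whether an efficiently trained generator can attain the same sample complexity.

## Appendix A. Proof of the upper bound

### A.1 Proof of Lemma 1

Let $\mathcal R$ be the family of obtainable sets. It contains $\emptyset$ by (R1). We first show, by induction on $|W|$, that the $\alpha$-connected components of each $W\in\mathcal R$ belong to $\mathcal R$.

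Choose $j\in W$ with no child in $W$. The components of $W$ that do not contain $j$ are components of $W\setminus\{j\}\in\mathcal R$, so they belong to $\mathcal R$. By (R2), so does their union. A further use of (R2) gives the component containing $j$.

Now let $W_0$ be a component of $\mathcal D$, and let $W$ be a minimal member of $\mathcal R$ containing it. By the preceding argument, $W$ is connected. By (R1), every node of $W\setminus W_0$ has a child in $W$. Since there is no hedge, $W\subseteq\mathcal D$, and hence $W=W_0$. Rule (R2) now gives $\mathcal D$. No set needs to be obtained twice, so $2^p$ steps suffice. ∎

### A.2 Proof of Lemma 2

Fix $\alpha$ and drop it from the subscripts. The case $\eta=1$ is trivial, so suppose $\eta<1$. Let $T\le C\eta^{-2}$ be the permitted length.

Every line depends only on nodes with $d_j\le\alpha$, and is constant on the cells of the grid of mesh $N^{-\lceil\beta\rceil}$. There are therefore at most $2^pN^{\lceil\beta\rceil p\alpha}$ distinguishable slice points. Apart from the values of its inputs, a program is specified by at most $\exp\{CT(\log T+N^\alpha)\}$ choices.

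Changing all inputs by at most $\zeta$ in sup norm changes each line by at most $2^T\zeta$. The unit ball of a normed space of dimension $m$ has a $\zeta$-net of size at most $(3/\zeta)^m$. Taking $\zeta=2^{-T}\eta$ gives a sup-norm $\eta$-net of $\mathcal T$ whose log-cardinality is at most
$$C\eta^{-4}N^\alpha\le Cn\eta^2 .$$
By Hoeffding's inequality and a union bound, the deviation for uncorrupted data is at most $C\eta$ with probability at least $1-2e^{-n\eta^2}$. Corruption changes each empirical mean by at most $2\kappa\le2\eta$. Finally, $n\eta^2\ge n^{2/3}$, and there are at most $q+1$ levels. ∎

### A.3 Surrogates

**Lemma 3.** *Let $g_1,\dots,g_r$ take values in $[b,1]$, where $b>0$, and let $\eta\in(0,1]$. There is an $\alpha$-program of length at most $2+r(L+4)\eta^{-2}$ containing lines $\tilde g_1,\dots,\tilde g_r$, with values in $[b,1]$, such that*
$$|\langle g_i-\tilde g_i,\phi\rangle|\le\eta$$
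*for every $i$ and every line $\phi$ of every extension of the program by at most $L$ lines.*

*Proof.* Start with the constants $b$ and $1$, and set $\tilde g_i=1$. If the conclusion fails for some $i$ and $\phi$, append the extension that computes $\phi$. Replace $\tilde g_i$ by $\tilde g_i\pm\eta\phi$ clipped to $[b,1]$, using the sign of the inner product. This takes four more lines.

Clipping does not increase the distance to $g_i$. Thus $\|g_i-\tilde g_i\|^2$ falls by at least $2\eta^2-\eta^2=\eta^2$. At most $r\eta^{-2}$ updates can occur. ∎

### A.4 Stability of the answer

**Proposition 2.** *Fix a level $\alpha$ in (1), and put $\eta=\eta_\alpha$ and $\rho=(K/N_\alpha)^\beta$. Suppose two models satisfy Assumption 1 and $|\langle Q_{\mathcal V}-Q'_{\mathcal V},\phi\rangle|\le3C_0\eta$ for all $\phi\in\mathcal T_\alpha$. Then every query with $d^\star\le\alpha$ satisfies*
$$\|\psi-\psi'\|\le C(\eta^{2^{-p}}+\rho).$$

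*Proof.* We may assume that $\rho$ is below a small constant. Write $N=N_\alpha$.

**Step 1: finite-dimensional mechanisms.** Put $\bar p_j=\Pi p_j$, separately for each $u$. By Taylor's theorem, polynomial projection has sup-norm error at most $C\rho$. Averaging adds at most $C(K/N^{\lceil\beta\rceil})^{\beta\wedge1}\le C\rho$. Since $\Pi$ preserves constants and integrals in each coordinate, $\int\bar p_j\,dx_j=1$. Also, $(2\Lambda)^{-1}\le\bar p_j\le2\Lambda$.

Define $\bar Q_W$ and $\bar\psi$ from these mechanisms. They are within $C\rho$ of $Q_W$ and $\psi$ in sup norm. With $\Gamma=(2\Lambda)^p$, we have $\Gamma^{-1}\le\bar Q_W\le\Gamma$. Do the same for the second model.

Apply Lemma 3 to the $2^{p+1}$ functions $\bar Q_W/\Gamma$ and $\bar Q'_W/\Gamma$, with $b=\Gamma^{-2}$. Multiplying the resulting lines by $\Gamma$ gives surrogates $\tilde Q_W,\tilde Q_W'\in[\Gamma^{-1},\Gamma]$. Call $\phi$ *accessible* if it is a line of an extension by at most $L$ lines. Accessible functions belong to $\mathcal T_\alpha$ and satisfy
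$$|\langle\bar Q_W-\tilde Q_W,\phi\rangle|\le\Gamma\eta. \tag{4}$$
This inequality and the next two steps apply to both models.

**Step 2: marginalisation.** Suppose $j\in W$ has no child in $W$, so that $\int\bar Q_W\,dx_j=\bar Q_{W\setminus j}$. Let $\phi=(\int\tilde Q_W\,dx_j-\tilde Q_{W\setminus j})/\Gamma$. Both $\phi$ and $\int\phi\,dx_j$ are accessible, and
$$\Gamma\|\phi\|^2=\Bigl\langle\tilde Q_W-\bar Q_W,\int\phi\,dx_j\Bigr\rangle+\langle\bar Q_{W\setminus j}-\tilde Q_{W\setminus j},\phi\rangle .$$
Therefore (4) gives
$$\Bigl\|\int\tilde Q_W\,dx_j-\tilde Q_{W\setminus j}\Bigr\|\le C\eta^{1/2}. \tag{5}$$

**Step 3: factorisation.** Let $W_1,W_2$ be nonempty and $\alpha$-separated, with union $W$. We prove that
$$\|\tilde Q_W-\tilde Q_{W_1}\tilde Q_{W_2}\|\le C\eta^{2^{-p}}. \tag{6}$$
The two sets have no common hidden parent, so $\bar Q_W=\bar Q_{W_1}\bar Q_{W_2}$. Put
$$e=\bar Q_{W_1}-\tilde Q_{W_1},\qquad \phi_0=(\tilde Q_W-\tilde Q_{W_1}\tilde Q_{W_2})/\Gamma^2 .$$
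Then
$$\Gamma^2\|\phi_0\|^2=\langle\tilde Q_W-\bar Q_W,\phi_0\rangle+\langle\bar Q_{W_2}-\tilde Q_{W_2},\tilde Q_{W_1}\phi_0\rangle+\langle e\phi_0,\bar Q_{W_2}\rangle .$$
The first two terms are $O(\eta)$ by (4). Up to a constant factor, the third is an average over $u$ of expressions
$$I=\Bigl\langle e\phi,\prod_{l\in J}h_l\Bigr\rangle, \tag{7}$$
with $J=W_2$ and $\phi=\phi_0$. Here each $h_l$ is a function of $x_{F_l}$ bounded by one.

We remove the factors $h_l$ one at a time. Choose $i\in J$, and write $g^\circ(x)=g(x_{F_i},x'_{\mathcal V\setminus F_i})$. The Cauchy–Schwarz inequality in $x_{F_i}$ gives
$$I^2\le\int\Bigl(\int e\phi\prod_{l\in J\setminus i}h_l\,dx_{\mathcal V\setminus F_i}\Bigr)^2dx_{F_i}=\int\Bigl\langle e\,\phi\,\phi^\circ e^\circ,\prod_{l\in J\setminus i}h_lh_l^\circ\Bigr\rangle dx'.$$
Moreover,
$$e^\circ=\int\Bigl\{\prod_{j\in W_1}\bar p_j(\cdot,u)^\circ-\tilde Q_{W_1}^\circ\Bigr\}du .$$
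Hence, for some fixed $(x',u)$,
$$I^2\le\Gamma\Bigl\langle e\phi',\prod_{l\in J\setminus i}h_lh_l^\circ\Bigr\rangle,\qquad \phi'=\frac{\phi\,\phi^\circ}{\Gamma}\Bigl\{\prod_{j\in W_1}\bar p_j(\cdot,u)^\circ-\tilde Q_{W_1}^\circ\Bigr\}.$$

The function $\bar p_j(\cdot,u)^\circ/(2\Lambda)$ lies in $\mathbb S_{F_j\cap F_i}$. It is a permitted input, because separation gives $d(F_j\cap F_i)\le\alpha$. Thus $\phi'$ can be computed with at most $2p+10$ further lines. Each $h_lh_l^\circ$ is again a function of $x_{F_l}$ bounded by one. The new inner product therefore has the form (7), with one fewer factor.

After $|W_2|\le p-1$ rounds no factors remain, and fewer than $L$ lines have been added in total. By (4), the original $I$ satisfies $|I|^{2^{|W_2|}}\le C\eta$. This proves (6).

**Step 4: identification.** Put $\tau=\eta^{2^{-p}}+\rho$. The function $\phi=(\tilde Q_{\mathcal V}-\tilde Q'_{\mathcal V})/\Gamma$ is accessible. By (4), Step 1 and the hypothesis,
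$$\|\phi\|^2\le C\eta+C\rho\|\phi\| .$$
Thus the bound
$$\|\tilde Q_W-\tilde Q_W'\|\le C\tau \tag{8}$$
holds for $W=\mathcal V$.

By (5), this bound is preserved under (R1), with a larger constant. By (6), it is preserved under (R2), because multiplication and division are Lipschitz on $[\Gamma^{-1},\Gamma]^2$. Uses of (R2) involving an empty set add nothing. Since $\omega\le\alpha$, Lemma 1 gives (8) for $W=\mathcal D$.

**Step 5: the query.** Let $\Delta=\bar\psi-\bar\psi'$. The function $\bar\psi$ is an average, over $u$ and $x_{\mathcal D\setminus\mathcal Y}$, of products of bounded elements of the spaces $\mathbb S_{F_j\cap(\mathcal S\cup\mathcal Y)}$, $j\in\mathcal D$. Since $a\le\alpha$, it is a constant multiple of an average of accessible functions. The same holds for $\bar\psi'$. By (4) and (8),
$$\|\Delta\|^2=\langle\bar Q_{\mathcal D}-\bar Q'_{\mathcal D},\Delta\rangle\le\langle\tilde Q_{\mathcal D}-\tilde Q'_{\mathcal D},\Delta\rangle+C\eta\le C\tau\|\Delta\|+C\eta .$$
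Hence $\|\Delta\|\le C\tau$, and Step 1 completes the proof. ∎

### A.5 Proofs of Theorem 1 and Corollary 2

On the event (2), the true model is compatible. By density, so is some member of the sequence in Algorithm 1. If $K^{d^\star}>n$, the bound (3) is trivial. Otherwise, apply Proposition 2 at level $\alpha=d^\star$ to the true model and any compatible model.

Put $t=K^\alpha/n$. The choices (1) give
$$\rho\le t^{\beta/(\alpha+C_p\beta)},\qquad N_\alpha^\alpha/n\le2^\alpha t^{C_p\beta/(\alpha+C_p\beta)}.$$
Since $\ell(\psi',\psi)\le\|\psi'-\psi\|$, this proves (3). The loss is at most one, so the exceptional event changes the expected loss only by a constant factor.

For Corollary 2, a true null model is compatible on the event (2). In every null model, $Q_{\mathcal D}$ and hence the answer do not depend on $x_i$. Under the stated alternative, (3) therefore excludes all compatible null models. ∎

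## Appendix B. Proof of the lower bounds

### B.1 A baseline model

The *flip* of node $j$ changes its sign if it is binary, and adds $1/2$ modulo one to its first coordinate otherwise. A function is *odd in $j$* if this flip changes its sign. Define
$$(\chi_j,\chi_j')=\begin{cases}(x_j,0),&d_j=0,\\(\cos2\pi x_{j1},\ \sin2\pi x_{j1}),&d_j\ge1.\end{cases}$$
Both functions are odd in $j$, and $\chi_j^2+\chi_j'^2=1$.

For each $i\in\mathcal D\setminus\mathcal Y$, choose a child $\mathrm{ch}(i)\in\mathcal D$. Put
$$t_j=\chi_j\prod_{i:\,\mathrm{ch}(i)=j}\chi_i\quad(j\in\mathcal D),\qquad f=\prod_{j\in\mathcal Y}\chi_j,\qquad v=\prod_{j\in\mathcal D}\chi_j^2 .$$
For $J\subseteq\mathcal D$ and any bounded $w$ that is invariant under the flips of nodes in $\mathcal D$,
$$\int wf\prod_{j\in J}t_j=\mathbf 1\{J=\mathcal D\}\int wv. \tag{9}$$
Indeed, if $J\ne\mathcal D$, the integrand is odd in the last node of $\mathcal D\setminus J$ in causal order. If $J=\mathcal D$, every $\chi_j$ appears twice.

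The baseline mechanisms are $p_j^0=1+\lambda t_j$ for $j\in\mathcal D$, and $p_j^0=1$ otherwise. Our perturbations of $p_j^0$ will be odd in $j$, so they preserve normalisation. Their derivatives of order $l$ will be $O(\delta N^l)$, for an integer $N\ge K$. Assumption 1 then holds whenever
$$\delta\le\delta_0(K/N)^\beta, \tag{10}$$
provided that the constants $\lambda,\delta_0>0$ are small enough.

For a node set $B$, we also use $\asymp N^{d(B)}$ smooth *bumps* $b_\nu(x_B)\in[0,1]$ with disjoint supports. They are translates of a fixed bump scaled to width $\asymp1/N$, repeated with period $1/2$ in each coordinate. We place them where $\chi_i^2\ge1/2$ for all $i\in B$. If $d(B)=0$, there is one bump, equal to one.

### B.2 Proof of Theorem 2(a)

Choose $j\in\mathcal D$ attaining $a$, and let $B=F_j\cap(\mathcal S\cup\mathcal Y)$. Change only this mechanism, to
$$p_j=p_j^0+\delta t_j\sum_\nu\epsilon_\nu b_\nu,\qquad\epsilon_\nu\in\{-1,1\}.$$
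By (9),
$$\int fb_\nu\psi=\lambda^{|\mathcal D|}\int b_\nu v+\epsilon_\nu\delta\lambda^{|\mathcal D|-1}\int b_\nu^2v .$$
The coefficient of $\epsilon_\nu$ is at least $c\delta N^{-a}$. Because the supports are disjoint, the errors in these functionals sum to at most twice the loss.

Changing one sign gives Kullback–Leibler divergence at most $Cn\delta^2N^{-a}$. Assouad's lemma [19] therefore yields $R_n\ge c\delta$ when (10) holds and $n\delta^2\le cN^a$. Take $N=\lceil K(1\vee n/K^a)^{1/(2\beta+a)}\rceil$, and let $\delta$ be a small multiple of $(K/N)^\beta$. ∎

In particular, $R_n\ge cn^{-1/2}$ for every query.

### B.3 Proof of Theorem 2(b) and (c)

Take the given hedge, or a $q$-hedge if $\omega=\infty$. Both $W_0$ and $W$ have spanning trees whose edges have overlap at least $\omega$. Fix such trees and a node $j_0\in W_0$. Let $k=|W|$.

**Step 1: a cancellation identity.** For $j\in W\setminus W_0$, write $p_j^0=\sum_{l=1}^3g_{jl}h_{jl}$, where the three pairs $(g_{jl},h_{jl})$ are
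$$(\chi_j,\chi_j),\qquad(\chi_j',\chi_j'),\qquad(p_j^0-1,\,1).$$
Each $g_{jl}$ is odd in $j$, and each $h_{jl}$ depends only on $x_j$. Choose a child $\sigma(j)\in W$ of each such node.

For each label $z\in\{1,2,3\}^{W\setminus W_0}$, put $J_z=W$ and
$$t_{z,j}=\prod_{i:\,\sigma(i)=j}h_{iz_i}\times\begin{cases}t_j,&j\in W_0,\\ g_{jz_j},&j\in W\setminus W_0.\end{cases}$$
Add a label $z=0$, with $J_0=W_0$ and $t_{0,j}=t_j$. Every $t_{z,j}$ is a smooth function of $x_{F_j}$ that is odd in $j$. Moreover,
$$\sum_{z\ne0}\prod_{j\in W}t_{z,j}=\prod_{j\in W_0}t_j\prod_{j\in W\setminus W_0}p_j^0. \tag{11}$$

**Step 2: shared random functions.** For each label $z$ and each edge $e$ of the tree on $J_z$, we construct a function $\xi_{z,e}$ that both endpoints can evaluate.

If the endpoints share a hidden parent, let $\xi_{z,e}$ be a binary digit of that parent, coded as $\pm1$. Use a different digit for each pair $(z,e)$.

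Otherwise, let $y$ be a vector of $\omega$ continuous coordinates common to their two families. Fix a smooth $\varphi$, supported in $(-1,1)^\omega$, with $\sum_{\nu\in\mathbb Z^\omega}\varphi(\cdot-\nu)^2=1$. For $N\ge\max(K,2)$, set
$$\xi_{z,e}(y)=\sum_{\nu\in\mathbb Z^\omega}\epsilon_{z,e,\nu\bmod N}\,\varphi(2Ny-\nu),$$
with independent fair signs. These signs are the random parameters of our prior.

In both cases, $\xi_{z,e}$ is bounded and invariant under all flips. At each $x$, averaging over $u$ and the signs, these variables are independent and symmetric, with second moment one.

Let $\delta=\delta_0(K/N)^\beta$, or $\delta=\delta_0$ if $\omega=\infty$. For $\theta\in\{-1,1\}$, define
$$p_j=p_j^0+\sum_{z:\,j\in J_z}a_{z,j}\,t_{z,j}\prod_{e\ni j}\xi_{z,e}.$$
Here $a_{z,j}=\delta$ for $j\ne j_0$, while
$$a_{0,j_0}=\theta\delta^{k-|W_0|+1},\qquad a_{z,j_0}=-\theta\delta\quad(z\ne0).$$
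These mechanisms satisfy Assumption 1 by (10).

**Step 3: the observed law and the effect.** Expand a product of mechanisms, and average over $u$ and the signs. A term vanishes unless each label is chosen at all nodes of its tree or at none. Otherwise, some $\xi_{z,e}$ appears exactly once. Since every tree contains $j_0$, at most one label can be chosen.

By (11), the labelled terms cancel in the observed density:
$$\mathbb E_\theta Q_{\mathcal V}=\prod_jp_j^0. \tag{12}$$
In $Q_{\mathcal D}$, only label $0$ can survive, since $W\not\subseteq\mathcal D$. Put $\Psi=\int f\psi$. By (9),
$$\mathbb E_\theta\Psi=\bigl(\lambda^{|\mathcal D|}+\theta\delta^k\lambda^{|\mathcal D\setminus W_0|}\bigr)\int v. \tag{13}$$
If $\omega=\infty$, there are no random signs, and (12) and (13) prove part (c).

Now suppose $\omega<\infty$. There are at most $CN^\omega$ signs, and changing one changes $\Psi$ by at most $CN^{-\omega}$. The Efron–Stein inequality gives $\mathrm{Var}_\theta\Psi\le CN^{-\omega}$.

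Let $M_\theta$ be the law of the data under the prior. We claim that
$$N^\omega\ge n\ \text{ and }\ \mathrm{TV}(M_1,M_{-1})\le\tfrac14\quad\Longrightarrow\quad R_n\ge c\delta^k. \tag{14}$$
If $\delta^k\le C'n^{-1/2}$, this follows from part (a). Otherwise, for large $C'$, Chebyshev's inequality applies. Under either prior, it puts $\Psi$ within a quarter of the gap in (13) of its mean, with probability at least $7/8$. Test $\theta$ by choosing the mean closer to $\int f\widehat\psi$. The two error probabilities of any test sum to at least $3/4$. Under one of the priors, the estimation error is therefore at least a quarter of the gap with probability at least $1/4$. This proves (14).

**Step 4: collisions.** Call the orbit of a row under the flips its *position*. Each $p_j-1$ is odd in $j$. Averaging over flips in reverse causal order shows that $\prod_jp_j$ has mean one on every orbit. The positions of the rows are therefore independent and uniform, whatever $\theta$ and the signs may be.

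Two rows *collide* if their coordinates $y$ for some tree edge are within sup distance $1/N$, modulo $1/2$. Given one row, another collides with it with probability at most $CN^{-\omega}$. Rows that do not collide involve disjoint sets of signs.

Condition on all positions. The components of the collision graph are then independent. By (12), an isolated row has the same conditional law for both values of $\theta$.

For a component with $s\ge2$ rows, the conditional density relative to the uniform law on their orbits is
$$m_\theta=\mathbb E_\theta\prod_{i=1}^sQ_{\mathcal V}(x^i)\ge\Lambda^{-ps}.$$
Its expansion has at most $C^s$ terms. In a term that is odd in $\theta$, some label $z$ is chosen an odd number of times at $j_0$. By the symmetry of $\xi_{z,e}$, the term vanishes unless the numbers of choices of $z$ at the two ends of each tree edge have equal parity. In a surviving term, $z$ is thus chosen at least once at every node of $J_z$, which contributes a factor $\delta^k$. Consequently,
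$$|m_1-m_{-1}|\le C^s\delta^k,\qquad\mathrm{KL}(m_1\|m_{-1})\le C^s\delta^{2k}.$$

Counting spanning trees, the expected number of components of size $s$ is at most $\binom ns s^{s-2}(CN^{-\omega})^{s-1}$. If $nN^{-\omega}$ is below a small constant, summation over $s\ge2$ gives
$$\mathrm{KL}(M_1\|M_{-1})\le Cn^2N^{-\omega}\delta^{2k}. \tag{15}$$

**Step 5: choice of scale.** Put
$$N_0=\max\bigl\{K,(n^2K^{2k\beta})^{1/(2k\beta+\omega)}\bigr\}.$$
The first term claimed in (b) is $c(K/N_0)^{k\beta}$, and $n^2(K/N_0)^{2k\beta}\le N_0^\omega$. If $N_0^\omega<n$, this term is at most $cn^{-1/2}$, and part (a) applies. Otherwise, take $N=\lceil CN_0\rceil$ with $C$ large, and use (15), Pinsker's inequality and (14).

For the second term, suppose $\kappa>0$ and take $N=\lceil C\max\{K,(n/\kappa)^{1/\omega}\}\rceil$. For large $C$, the expected number of non-isolated rows is at most $\kappa n/4$. Whenever there are at most $\kappa n$ such rows, let the adversary replace them by a fixed point. This event depends only on the positions and has probability at least $3/4$. On it, the corrupted data have the same law for both values of $\theta$. Applying (14) to the corrupted data proves the second term. The maximum of two lower bounds is at least half their sum, so (b) follows. ∎

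Corollary 1 follows by comparing (3) with these bounds.

## Appendix C. Proof of Proposition 1

**Part (a).** We use moment matching, as is done for categorical covariates in [7]. Put $m=o_{ij}$ and $N=\lceil K\rceil$, and take the bumps on $B=F_i\cap F_j$. Keep the baseline mechanisms except for
$$p_i=1+\delta\chi_i\sum_\nu z_\nu b_\nu,\qquad p_j=1+\lambda t_j/p_i,$$
where $z_\nu\in[0,1]$ and $\delta$ is a small constant. The function $p_i$ depends only on $x_B$, and $B\subseteq\mathrm{pa}(j)$. These are therefore valid mechanisms, and Assumption 1 holds for small $\lambda$ and $\delta$.

The observed density is $(p_i+\lambda t_j)\prod_{l\ne i,j}p_l^0$. At each point it depends on at most one $z_\nu$, and does so affinely.

Fix an integer $s\ge1$. Let $\mu_1$ and $\mu_{-1}$ be the laws of $l/(2s)$, where $l\sim\mathrm{Bin}(2s,1/2)$ is conditioned to be even and odd, respectively. Their difference is a positive multiple of the finite-difference operator of order $2s$. Their moments of order below $2s$ therefore agree.

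Draw the $z_\nu$ independently from $\mu_\theta$. The two mixture densities agree unless some bump support contains at least $2s$ rows. This has probability at most $N^m(Cn/N^m)^{2s}$, which is at most $1/4$ when $n\le cK^{m(1-1/(2s))}$.

By (9),
$$\int f\psi=\lambda^{|\mathcal D|}\int v/p_i=\text{constant}+\sum_\nu G_\nu(z_\nu),$$
where $G_\nu$ is the contribution from the support of $b_\nu$. Differentiation gives $G_\nu^{(2s)}\ge c_sN^{-m}$ on $[0,1]$, for some $c_s>0$. The two prior means of $\int f\psi$ thus differ by a positive constant depending on $s$, while the variances are $O(N^{-m})$. For large $K$, the testing argument used for (14) bounds the risk away from zero. Choose $s$ with $m/(2s)\le\gamma$.

**Part (b).** Take scalar roots $X_1,\dots,X_m$ and binary nodes $A,Z,Y$. Let every $X_l$ point to $Z$ and $Y$, let $A\to Y$, and give $A$ and $Z$ a common hidden parent. For the query $(\{A\},\{Z,Y\})$, we have $a=0$. The pair $(\{Z,Y\},\{A,Z,Y\})$ is a hedge for $\alpha<m$. For $\alpha\ge m$, the only child of $A$ has no heavy neighbour, so there is no hedge. Hence $\omega=m$.

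Fix values $z,y,a_0$ of $Z,Y,A$. Let $g_0$ be the density of $X$, and put
$$g_1(x)=P(Z=z\mid x)g_0(x),\qquad g_2(x)=P(Y=y\mid a_0,x)g_0(x).$$
The interventional probability of $(z,y)$ is $\int g_1g_2/g_0$. Since $A$ is independent of $X$, $g_2$ is the joint density of $X$ and $\{Y=y\}$ among rows with $A=a_0$.

Partition the cube into cells $E$ of side $1/N$, and write $G_l(E)=\int_Eg_l$. The sum
$$\sum_EG_1(E)G_2(E)/G_0(E)$$
approximates the target within $C(K/N)^{\beta\wedge1}$.

Split the sample into three parts. From the first, estimate $G_0$ by the product of the marginal histograms. With probability $1-O(1/n)$, its uniform relative error is $O(\sqrt{N\log n/n})$ whenever this quantity is small. From the other two parts, estimate $G_1$ and $G_2$ by empirical frequencies. A fixed positive fraction of the rows have $A=a_0$, except with exponentially small probability.

Conditionally on the first part and on the treatment counts, and on these events, the resulting bilinear statistic has variance $O(n^{-1}+N^mn^{-2})$. Taking $N=\lceil C_\varepsilon K\rceil$ and $n=\lceil C'_\varepsilon K^{m/2}\rceil$, and projecting the estimates onto the simplex, gives risk at most $\varepsilon$. The matching lower bound is Corollary 1(b). ∎
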